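# A Short Proof of the Isomorphism Theorem for Markov Logic Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov Logic Networks (MLNs) assign posterior distributions to the missing facts of a knowledge graph. Zhang et al. (2019; 2020) state that two latent facts share a posterior in every MLN exactly when their arguments are isomorphic in the graph. However, their proof relies on a delicate subgraph construction, and it compares ground networks without comparing probabilities. In this paper, we prove the theorem for all knowledge graphs with one explicit MLN and one log-odds calculation. We use the joint notion of "same posterior" defined in the 2019 version, and we allow an MLN to have latent predicates of its own. Both conventions are needed: a three-entity example shows that the statement is false if only single marginals are compared, and false if the predicates are fixed in advance.

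## 1 Introduction

Inference in MLNs (Richardson & Domingos, 2006) involves a very large number of latent variables, so scalable methods share computation or parameters among them. This raises the question of which variables can be treated alike whatever the logic rules are.

Zhang et al. (2020) answer this question to motivate their inference network ExpressGNN: the arguments of the two variables must be related by an automorphism of the knowledge graph. Sufficiency follows by renaming entities. For necessity, they select a subgraph by comparing two notions of isomorphism, prune it, and convert it into a formula that attaches the two variables to different ground formulae. However, variables with different neighborhoods can still have identical posteriors.

In this paper, we take a more direct route. We give each permutation of the entities its own latent variable, called a *tag*, and read the automorphism off a tag. Our results are as follows:

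- *A short proof:* We prove the equivalence for every knowledge graph and every predicate, with both true and false observations allowed.
- *The scope of the statement:* The 2020 text does not define "same posterior" or say which predicates an MLN may use. One may compare joint distributions or single marginals, and one may allow or forbid additional predicates. We prove the theorem for joint distributions with additional predicates allowed, and refute the other three readings.
- *A version for marginals:* We show separately that all four readings hold in two common inference settings.

## 2 Related Work

**Expressive power of inference networks.** The theorem appears in Zhang et al. (2019) and again in Zhang et al. (2020, Sec. 5.1). A remark following the 2019 statement defines "same posterior", and we adopt that definition. We know of no proof of necessity other than theirs. We keep their idea of using a conjunction of observed facts as the premise of a rule. In contrast to their construction, we always take all the facts, so no subgraph has to be found.

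**Symmetry in lifted inference.** The invariance of MLNs under renaming is standard (Bui et al., 2012; Niepert, 2012). Our proof of sufficiency is this known argument.

**Auxiliary predicates.** Weighted model counting encodes an MLN with a fresh predicate on the variables of each formula (Van den Broeck et al., 2014). Kuželka (2026) adds symbols that mark automorphisms in order to count unlabeled models. Our tags are a device of the same kind, used here to recover an automorphism from a posterior.

**Graph theory.** Our counterexamples adapt *pseudosimilar* edges, whose deletions give isomorphic graphs although no automorphism relates them (Lauri, 2003). Appendix C uses the passage from arbitrary to injective maps due to Lovász (1967). All the facts we need are proved below.

## 3 Preliminary

**Knowledge Graph.** Let $\mathcal K=(\mathcal C,\mathcal R,\mathcal O)$ have entities $\mathcal C=\{1,\dots,M\}$, finitely many predicates $\mathcal R$ of any arities, and observed facts $\mathcal O$. A fact $[U=v]$ gives a value $v\in\{0,1\}$ to a ground predicate $U=s(a_1,\dots,a_d)$. For a map $\alpha:\mathcal C\to\mathcal C$, write $\alpha U=s(\alpha(a_1),\dots,\alpha(a_d))$.

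The graph $\mathcal G_{\mathcal K}$ joins each observed fact to its arguments, and records predicates, values and argument positions. Its *automorphisms* are therefore given by the permutations $\pi$ of $\mathcal C$ such that
$$[U=v]\in\mathcal O\ \Longrightarrow\ [\pi U=v]\in\mathcal O .$$
Since $\mathcal O$ is finite, such a $\pi$ permutes $\mathcal O$. Two tuples of entities are *isomorphic* if an automorphism sends one to the other.

**Markov Logic Networks.** An MLN is a finite list of formulae $f$ with real weights $w_f$. A formula is a Boolean combination of predicates applied to variables. It does not name individual entities, since otherwise sufficiency would fail even with no observations. The joint distribution of the ground predicates is
$$P\ \propto\ \exp\Big(\sum_f w_f\sum_{a}f(a)\Big),\tag{1}$$
where $a$ ranges over all assignments of entities to the variables of $f$, and $f(a)\in\{0,1\}$ is the truth value.

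An MLN may use predicates in addition to those of $\mathcal R$. These have no observed facts, so they leave $\mathcal G_{\mathcal K}$ unchanged. The unobserved ground predicates form the set $\mathcal H$ of *latent variables*. A *completion* extends $\mathcal O$ by giving a value to each of them. By Eq. 1, every completion has positive posterior probability.

**Renaming.** For a permutation $\pi$ of $\mathcal C$, the map $a\mapsto\pi\circ a$ only reorders the inner sums in Eq. 1. Hence, for any ground predicates $U_i$ and values $v_i$,
$$P(U_1=v_1,\dots,U_k=v_k)=P(\pi U_1=v_1,\dots,\pi U_k=v_k).\tag{2}$$

## 4 Equal Posteriors and Isomorphic Nodes

We begin with an example that determines how the theorem must be read.

**Example.** Take three entities and one binary predicate $\mathtt F$. Let $X=\mathtt F(2,3)$ and $X'=\mathtt F(3,1)$ be latent. Observe $\mathtt F(1,2)=1$, and observe the other six ground predicates to be $0$.

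- The tuples $(2,3)$ and $(3,1)$ are not isomorphic, since entity $2$ occurs in four observed facts and entity $3$ in three.
- The rotation $1\to2\to3\to1$ permutes the six false facts and sends $\mathtt F(1,2)\mapsto X\mapsto X'\mapsto\mathtt F(1,2)$. By Eq. 2, every MLN satisfies
$$P(\mathcal O,X=0,X'=1)=P(\mathcal O,X=1,X'=0).$$

Thus $X$ and $X'$ have equal posterior marginals in every MLN, with or without additional predicates. Without additional predicates we have $\mathcal H=\{X,X'\}$, and exchanging the two variables preserves the entire posterior. A theorem valid for all knowledge graphs must therefore look beyond single marginals and must allow additional predicates. In particular, the separating formula of Zhang et al. (2020), which uses only $\mathtt F$ for this pair, cannot separate it.

**Definition 4.1** (Zhang et al., 2019)**.** In a given MLN, $X,X'\in\mathcal H$ have the *same posterior* if every sequence $Y_1,\dots,Y_k$ in $\mathcal H\setminus\{X\}$, $k\ge0$, can be matched by a sequence $Y_1',\dots,Y_k'$ in $\mathcal H\setminus\{X'\}$ so that $(X,Y_1,\dots,Y_k)$ and $(X',Y'_1,\dots,Y'_k)$ are equally distributed given $\mathcal O$.

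**Theorem 1.** *Let $\mathcal K$ be any knowledge graph, let $r\in\mathcal R$, and let $X=r(c_1,\dots,c_n)$ and $X'=r(c'_1,\dots,c'_n)$ be latent. Then $X$ and $X'$ have the same posterior in every MLN if and only if $(c_1,\dots,c_n)$ and $(c'_1,\dots,c'_n)$ are isomorphic in $\mathcal G_{\mathcal K}$.*

The proof is in Appendix B. Our MLN encourages the tag of $\pi$ to copy $\pi X$ whenever the observed facts, renamed by $\pi$, hold. The tag of the identity then follows $X$ as closely as any tag can follow a variable. A tag that follows $X'$ equally closely must belong to an automorphism sending $X$ to $X'$.

The proof gives somewhat more than the statement:

- *Pairs suffice:* Necessity uses only the case $k=1$ of Definition 4.1.
- *One MLN suffices:* The same MLN separates $X$ from every non-isomorphic $X'$.
- *Plain formulae suffice:* This MLN has positive weights, no quantifiers or equality symbol, and one additional predicate, of arity $M$.

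### 4.1 Marginals with a fixed set of predicates

In many inference tasks the query predicate is never observed, and the evidence either lists only true facts or is closed-world. In these settings, the narrowest reading of the theorem also holds (see Appendix C). Theorem 1 does not depend on this result.

**Proposition 2.** *In the setting of Theorem 1, suppose that $r$ has no observed facts, and that every predicate with a false observation is observed on all tuples. Then $P(X=1\mid\mathcal O)=P(X'=1\mid\mathcal O)$ in every MLN using only $\mathcal R$ if and only if the two tuples are isomorphic.*

Neither hypothesis can be dropped. The example above violates only the first, and the example in Appendix A violates only the second.

## 5 Conclusion

This paper gives a short proof that equality of posteriors in all MLNs characterizes isomorphic tuples in a knowledge graph. One auxiliary predicate replaces the original subgraph construction and makes the relevant probabilities explicit. The narrower readings of the theorem are false in general, but they hold for an unobserved query predicate under positive or closed-world evidence.

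# Appendix

## A Counter Example

We show that single marginals can fail to separate non-isomorphic entities even when the query predicate has no observed facts.

Take eight entities. Observe $\mathtt G(7,i)=1$ for $i=1,2,3$ and $\mathtt G(8,i)=1$ for $i=4,5,6$, and let $g$ be the product of these six variables. Write
$$a=\mathtt F(1,2),\quad b=\mathtt F(2,3),\quad a'=\mathtt F(4,5),\quad b'=\mathtt F(5,6),$$
and observe $a=b'=1$ and $b=a'=0$. Let $\mathtt S$ be an unobserved unary predicate.

An automorphism sending $7$ to $8$ would send $\{1,2,3\}$ to $\{4,5,6\}$, hence $a$ to $b'$ and $b$ to $a'$. It would then send $2$ to both $6$ and $4$. So $7$ and $8$ are not isomorphic.

On the other hand, in every MLN,
$$P(\mathcal O,\mathtt S(7)=1)=\mathbb E\big[g\,\mathtt S(7)\,(a-ab)(b'-a'b')\big],$$
$$P(\mathcal O,\mathtt S(8)=1)=\mathbb E\big[g\,\mathtt S(7)\,(b-ab)(a'-a'b')\big].$$
The second line uses Eq. 2 with $7\leftrightarrow8$ and $i\leftrightarrow i+3$ for $i=1,2,3$. The cycle $(1\,2\,3)$ sends $a$ to $b$ and fixes $g,\mathtt S(7),a',b'$. The cycle $(4\,5\,6)$ sends $a'$ to $b'$ and fixes $g,\mathtt S(7),a,b$. After expanding the products, the two expectations therefore agree term by term. Hence $\mathtt S(7)$ and $\mathtt S(8)$ have equal posterior marginals.

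## B Proof of Theorem

*Proof.* $(\Longleftarrow)$ Let $\pi$ be an automorphism with $\pi X=X'$. It permutes both $\mathcal O$ and $\mathcal H$. By Eq. 2, the choice $Y_i'=\pi Y_i$ satisfies Definition 4.1.

$(\Longrightarrow)$ We proceed in three steps.

**(i) The MLN.** Take one variable for each entity, $x=(x_1,\dots,x_M)$. Let $D(x)$ be the conjunction of all observed facts, written as literals, with each entity $i$ replaced by $x_i$. Let $\mathtt T$ be a new $M$-ary predicate, and put $N=M^M$ and $w=N+2$. The MLN consists of the following formulae.

| Formula | Weight |
|---|---|
| $D(x)\Rightarrow\big(\mathtt T(x)\Leftrightarrow r(x_{c_1},\dots,x_{c_n})\big)$ | $1$ |
| $\mathtt T(x)$ | $w$ |
| $\lnot\mathtt T(x)$ with $x_j$ replaced by $x_i$, one formula for each $i<j$ | $w$ |

An assignment to $x$ is a map $\alpha:\mathcal C\to\mathcal C$, and we write $D(\alpha)$ and $\mathtt T(\alpha)$ for the resulting groundings.

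Given all other variables, a latent variable $U$ equals $1$ with probability $\sigma(\ell_U)$. Here $\sigma(t)=1/(1+e^{-t})$, and $\ell_U$ is the change in the exponent of Eq. 1 when $U$ goes from $0$ to $1$. Let $m(\alpha)$ count the pairs $i<j$ with $\alpha(i)=\alpha(j)$. The three rows of the table give
$$\ell_{\mathtt T(\alpha)}=\Delta_\alpha+w-w\,m(\alpha),\qquad \Delta_\alpha:=D(\alpha)\,\big(2(\alpha X)-1\big)\in\{-1,0,1\}.\tag{3}$$

Let $Y=\mathtt T(\mathrm{id})$. By hypothesis, there is a latent $Y'$ such that $(X,Y)$ and $(X',Y')$ are equally distributed given $\mathcal O$.

**(ii) $Y'$ is the tag of a permutation.** If $\alpha$ is a permutation, Eq. 3 gives $\ell_{\mathtt T(\alpha)}\ge N+1$. Otherwise it gives $\ell_{\mathtt T(\alpha)}\le1\le N$. Any remaining latent variable $U$ can occur only in the $N$ groundings of the first formula, so $\ell_U\le N$.

Averaging over the other variables, a latent variable has posterior mean above $\sigma(N)$ exactly when it is the tag of a permutation. Since $Y$ and $Y'$ have equal posterior means, $Y'=\mathtt T(\pi)$ for some permutation $\pi$.

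**(iii) $\pi$ is the required automorphism.** Given $\mathcal O$, we have $D(\mathrm{id})=1$, so $\ell_Y=w+2X-1$. For $v\in\{0,1\}$, it follows that
$$\mathbb E\big[\sigma(w+\Delta_\pi)\mid X'=v,\mathcal O\big]=P(Y'=1\mid X'=v,\mathcal O)=P(Y=1\mid X=v,\mathcal O)=\sigma(w+2v-1).$$
The quantity being averaged lies in $[\sigma(w-1),\sigma(w+1)]$, and its average is an endpoint of this interval. All completions have positive probability, so $\Delta_\pi=2X'-1$ in every completion. That is, in every completion,
$$D(\pi)=1\qquad\text{and}\qquad \pi X\text{ has the same value as }X'.$$

A literal that holds in every completion is an observed fact. The first condition therefore says that $\pi$ maps $\mathcal O$ into $\mathcal O$, so $\pi$ is an automorphism. The second forces $\pi X$ to be the variable $X'$ itself, since otherwise flipping $X'$ alone would violate it. Hence $\pi(c_i)=c_i'$ for all $i$. $\square$

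*Remark.* The same proof applies if Eq. 1 admits only assignments of distinct entities to distinct variables. In that case Eq. 3 is unchanged for permutations, and $\ell_{\mathtt T(\alpha)}\le0$ for all other $\alpha$.

## C Proof of Proposition

*Proof.* Sufficiency follows from Theorem 1. For necessity, we may assume $X\ne X'$.

Identify each truth assignment with its set $V$ of true ground predicates. Let $B$ be the set of ground predicates observed to be true, and let $W=B\cup\{X\}$. Let $h(V)$ be the number of permutations $\pi$ with $\pi W=V$. We claim that some MLN using only $\mathcal R$ has $P(V)\propto e^{h(V)}$, and prove this at the end.

Each of $X$ and $X'$ is true in half of the completions. Equality of their marginals in this MLN therefore gives
$$\sum_{\text{completions }V}\big(e^{h(V)}-1\big)\big(\mathbf 1[X\in V]-\mathbf 1[X'\in V]\big)=0.$$
The term $V=W$ is positive, so another term is negative. Thus some completion of the form $\pi W$ contains $X'$.

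The only ground predicate of $r$ in $W$ is $X$, so $\pi X=X'$. The completion $\pi W=\pi B\cup\{X'\}$ contains $B$, and $X'\notin B$, so $\pi B=B$ by counting. The false observations are exactly the groundings of the fully observed predicates that lie outside $B$, so $\pi$ preserves them as well. Hence $\pi$ is the required automorphism.

*Proof of claim.* Let $f(x_1,\dots,x_M)$ be the conjunction with one literal for each ground predicate, positive exactly for those in $W$, and with each entity $i$ replaced by $x_i$. Then $h(V)$ counts the injective assignments that satisfy $f$ in $V$.

For any formula, group the satisfying assignments by which variables receive equal entities. This shows that its total count equals its injective count plus injective counts of formulae with fewer variables, obtained by identifying variables. By induction on the number of variables, every injective count is an integer combination of total counts, with coefficients independent of $V$. Taking these coefficients as weights gives the MLN. $\square$
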